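\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\f}{\widehat{f}}

\begin{document}

\title{How Rugged Is Too Rugged for the (1+1) Evolution Strategy?\\[1ex]
\large The Lipschitz Threshold for Separable Problems in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much roughness the (1+1) evolution strategy tolerates on
objectives $\sum_{i=1}^d (x_i^2+\psi(x_i))$ with bounded $\psi$, in the limit
$d\to\infty$. The threshold is Lipschitz continuity. Let $\psi$ be Lipschitz,
let the summand have non-zero derivative almost everywhere, and let the initial
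point be random, for example uniform in a fixed cube. Then the unmodified
algorithm, with a small enough but dimension-independent target success rate,
comes within $\varepsilon d$ of the \emph{global} minimum in $O(d)$
evaluations. The local minima may even be dense in the region it crosses. This
statement is false for every concave modulus of continuity weaker than
Lipschitz. If $\psi$ is a Weierstrass function of any exponent $H<1$ and any
amplitude, then for all fixed parameters of the success rule the entire infinite
run reduces the squared distance to the origin, initially of order $d$, by only
$O(d^{(1+H)/2})$ in expectation. On these functions no step size rule at all
achieves a reduction of order $d$ within $\exp(o(d^{(1-H)/(3-H)}))$ evaluations.
\end{abstract}

\section{Introduction}

An objective function is called rugged if its global trend is overlaid with
irregular structure on small scales. Gradients are then misleading or do not
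exist. Such problems are a main reason for using evolution strategies (ES).

The most basic of these methods is the (1+1)-ES of \citet{rechenberg}.
Algorithm~\ref{alg} shows the version of \citet{kern}. It adds Gaussian noise to
a parent $m_t\in\R^d$ and accepts the result unless it is worse. A success
enlarges the step size $\sigma_t$ and a failure reduces it. The two effects
balance at the \emph{target success rate} $\tau=c_-/(c_--c_+)$.

\begin{algorithm}
\caption{(1+1)-ES with parameters $c_+>0>c_-$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} $m_0\in\R^d$, $\sigma_0>0$
\FOR{$t=0,1,2,\dots$}
 \STATE draw $z_t\sim\Normal(0,I)$
 \IF{$f(m_t+\sigma_tz_t)\le f(m_t)$}
  \STATE $m_{t+1}\leftarrow m_t+\sigma_tz_t$, \quad $\sigma_{t+1}\leftarrow e^{c_+}\sigma_t$
 \ELSE
  \STATE $m_{t+1}\leftarrow m_t$, \quad $\sigma_{t+1}\leftarrow e^{c_-}\sigma_t$
 \ENDIF
\ENDFOR
\end{algorithmic}
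\end{algorithm}

\citet{glasmachers} asked for the largest class of problems that this algorithm
solves, and for the reasons why it fails on others. He proved the existence of a
critical limit point for measurable objectives that are $p$-improvable with
$p>\tau$, meaning roughly that small steps succeed with probability above $\tau$
at all non-critical points. He also showed premature convergence in several
examples, from specially chosen initial states. On a landscape that is rugged
everywhere, the positive result does not apply, and the negative one does not
say how far a typical run gets.

Later work has mostly sharpened the picture for regular problems. Linear
convergence is known for smooth strongly convex functions and related classes
\citep{aagm,morinaga}. \citet{he} bounds the time needed to find an
approximately stationary point of a smooth non-convex function.
\citet{gissler} proves local linear convergence of a non-elitist ES on smooth
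multimodal functions. For Lipschitz objectives, \citet{diouane} obtain Clarke
stationarity after adding a sufficient decrease condition. On multimodal
functions, none of these results bounds the gap to the global minimum. Such
bounds exist for population methods related to consensus-based optimization
\citep{fornasier}, with constants that may be exponential in $d$. On the
negative side, success-based adaptation can leave the (1+1)-ES in a local minimum
\citep{rudolph}, and it is known to malfunction under evaluation noise
\citep{arnold}.

We answer Glasmachers' question, in terms of the modulus of continuity, for the
family that contains the Rastrigin function:
\begin{equation}\label{eq:f}
 f(x)=\sum_{i=1}^d\varphi(x_i),\qquad \varphi(y)=y^2+\psi(y),\qquad
 \psi\text{ bounded and continuous}.
\end{equation}
The function $\psi$ is fixed and $d\to\infty$. The algorithm cannot exploit
separability, since it is invariant under rotations of the search space. Our
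contributions are the following.
\begin{enumerate}
\item If $\psi$ is Lipschitz and $\varphi'\neq0$ almost everywhere, then
Algorithm~\ref{alg} with $c_+\le1/3$ and a small constant $\tau$, started from a
bounded density, approximates the global minimum up to $\varepsilon d$ in $O(d)$
iterations (Theorem~\ref{thm:lipschitz}).
\item If $\varphi$ is rough at all points and scales, then for all fixed
parameters, including the $1/5$ rule, the run converges without coming
appreciably closer to the origin (Theorem~\ref{thm:premature}). For rough
H\"older functions, every step size rule needs a stretched exponential number of
iterations to do better (Theorem~\ref{thm:anyrule}).
\item A concave modulus of continuity guarantees the first statement if and only
if it is Lipschitz (Theorem~\ref{thm:threshold}).
\end{enumerate}
The first result is asymptotic and may require a very small $\tau$. It makes no
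claim for $\tau=1/5$.

Several ideas come from elsewhere. From \citet{glasmachers} we take the spatial
suboptimality, that is, the volume of the current sub-level set, which serves us
as the weight of an $L^2$ norm. Elitist search with small mutations resembles
noisy gradient descent \citep{whitelam}, and the temperature that appears in our
proof is the configurational temperature of \citet{rugh}. We treat kinks with
forward and backward martingales \citep{lyonszheng}, combined with a union bound
over the outcomes of all comparisons as in \citet{teytaud}. A related contrast is
known for the optimal scaling of Metropolis samplers in equilibrium: the classical
scaling survives weak differentiability \citep{durmus} and changes for rough
targets \citep{vogrinc}.

Section~\ref{sec:rough} derives progress guarantees on rough functions.
Section~\ref{sec:lipschitz} analyzes step size control on Lipschitz functions.
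The main theorems are in Section~\ref{sec:main} and examples in
Section~\ref{sec:cases}. Lemmas stated without proof are proved in the appendix.

\section{Optimization Progress on Rough Functions}\label{sec:rough}

Throughout, $f$ has the form \eqref{eq:f}, and a constant is added to $\psi$ so
that $\min\varphi=0$. We fix $M\ge1$ with $|\psi|\le M$. Lebesgue measure is
denoted by $\Lambda$, and $z$ is a standard normal variable or vector. The symbols
$O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with all other parameters fixed.
``With high probability'' (w.h.p.) means with probability $1-o(1)$.

\begin{definition}
The start $(m_0,\sigma_0)$ is \emph{bounded} if $f(m_0)\le Md$ almost surely and
$\sigma_0\le1$ is deterministic. It is \emph{diffuse} if in addition $m_0$ has a
density bounded by $M^d$ and $\sigma_0\ge d^{-M}$.
\end{definition}

The uniform distribution on any cube $[y,y']^d$, with $\sigma_0=1$, is diffuse for
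a suitable $M$. After a bounded start all parents lie in the ball
\[
 B=\{x:\|x\|\le R\sqrt d\},\qquad R=\sqrt{2M},\qquad \Lambda(B)\le(6\sqrt M)^d .
\]
A \emph{step size rule} chooses $\sigma_t$ as an arbitrary measurable function of
the past, possibly using full knowledge of $f$. Sampling and selection remain as
in Algorithm~\ref{alg}. We write $\E_t$ and $\Pr_t$ for conditioning on the past
including $\sigma_t$, and $p_t$ for the conditional success probability. We also
set
\[
 u_t=\sigma_t\sqrt d,\qquad D_t=f(m_t)-f(m_{t+1}),\qquad
 \Gamma_t=\big(\|m_t\|^2-\|m_{t+1}\|^2\big)_+ .
\]
Note that $\sum_tD_t\le Md$. Moreover $\Gamma_t\le2\sigma_t|m_t\cdot z_t|$ and
$\Gamma_t\le(m_t\cdot z_t)^2/\|z_t\|^2$. The last expression has second moment at
most $3R^4$, so
\begin{equation}\label{eq:gamma}
 \E_t\Gamma_t\le2R^2\min\Big\{u_t,\ \textstyle\sqrt{\Pr_t(\Gamma_t>0)}\Big\}.
\end{equation}

Our negative results rest on a \emph{lower} bound on progress. On a rough function
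the values of the offspring are widely spread, so a typical success lowers $f$ by
much more than its step length would suggest. The total $Md$ is then used up
before the parent has moved far. We measure the spread by
\[
 Q(\sigma,w)=\sup_{x,y\in\R}\Pr\big(|\varphi(x+\sigma z)-y|\le w\big).
\]

\begin{lemma}\label{lem:progress}
There is an absolute constant $C_0$ such that $Q(\sigma_t,w)\le1-c$ implies
\[
 p_t\le\frac{C_0\eta}{\sqrt c}+\frac{\E_tD_t}{\eta w\sqrt d}
 \qquad\text{for all }\eta\ge d^{-1/2}.
\]
\end{lemma}
\begin{proof}
We use the Kolmogorov--Rogozin inequality \citep{rogozin}: if each of $d$
independent variables puts mass at most $1-c$ on every interval of length $w$,
then their sum puts mass at most $C_0\ell/(w\sqrt{cd})$ on every interval of length
$\ell\ge w$. Take $\ell=\eta w\sqrt d$. The first term then bounds the probability
of a success with $D_t\le\ell$. The second bounds $\Pr_t(D_t>\ell)$ by Markov's
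inequality.
\end{proof}

\begin{definition}
A \emph{gauge} is a function $\omega:(0,\infty)\to(0,\infty)$ such that
$\omega(\sigma)/\sigma$ is non-increasing and tends to $\infty$ as $\sigma\to0$,
and $\omega(\sigma)/\sigma^\alpha$ is non-decreasing for some $\alpha>0$. We call
$\varphi$ \emph{$\omega$-rough} if there is $c>0$ with
$Q(\sigma,c\,\omega(\sigma))\le1-c$ for all $\sigma>0$.
\end{definition}

\begin{lemma}\label{lem:lacunary}
Let $\omega$ be a gauge and let $\psi(y)=\sum_{k\ge0}\omega(2^{-k})\cos(2^ky)$, up
to an additive constant. Then $\varphi$ is $\omega$-rough.
\end{lemma}

Lemma~\ref{lem:progress} is weak when successes are very rare. In the H\"older case
rare successes make large progress as well.

\begin{lemma}\label{lem:rare}
Let $0<H<1$, let $\psi$ be $H$-H\"older, and let $\varphi$ be $\sigma^H$-rough.
There is $c>0$ with the following property. If $1\le s=o(\sqrt d)$ and $d$ is
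large, then $m_t\in B$ and $\sigma_t\le1$ imply
\[
 \E_tD_t\ge\frac{c\sqrt d\,\sigma_t^H}{s}\big(p_t-e^{-s^2/2}\big).
\]
\end{lemma}

\section{Success-based Step Size Control on Lipschitz Functions}\label{sec:lipschitz}

In this section $\psi$ is $M$-Lipschitz and $\varphi'\ne0$ almost everywhere. We
run Algorithm~\ref{alg} from a diffuse start, with $c_+\le1/3$ and $\tau<1/2$. We
write $P_\sigma g(x)=\E g(x+\sigma z)$ and $u=\sigma\sqrt d$, and
$\f(x)=\Lambda\{f\le f(x)\}$ for the spatial suboptimality. Fix $\varepsilon>0$ and
define $K$ by
\begin{equation}\label{eq:K}
 e^{-K}=e^{-12}M^{-2}\min\big\{1,\Lambda\{\varphi\le\varepsilon\}\big\}.
\end{equation}

We will show that, above the level $\varepsilon d$, the parent avoids any given set
of volume $2e^{-Kd}$. The points at which the gradient is small form such a set.

\begin{lemma}\label{lem:U}
There are $\gamma>0$ and a smooth, compactly supported $\vartheta:\R\to[-1,1]$,
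both independent of $d$, such that with $\Theta(x)=(\vartheta(x_i))_{i\le d}$ the set
\[
 U=\{x\in B:\nabla f(x)\text{ exists and }\Theta(x)\cdot\nabla f(x)\ge\gamma d\}
\]
satisfies $\Lambda(B\setminus U)\le e^{-Kd}$.
\end{lemma}

Next we split $f$ into a smooth part and a remainder. Let
$f_\delta(x)=\sum_i(x_i^2+P_\delta\psi(x_i))$. Then $|f-f_\delta|\le M\delta d$, and
the first three derivatives of $P_\delta\psi$ are bounded by $M$, $M/\delta$ and
$2M/\delta^2$.

\begin{lemma}\label{lem:split}
Let $\iota>0$. For every sufficiently small $\delta>0$ and all $d$ there are a set
$G$ with $\Lambda(B\setminus G)\le e^{-Kd}$ and an $\iota\sqrt d$-Lipschitz function
$r:\R^d\to\R$ such that $f\le f_\delta+r$ everywhere, with equality on $G$.
Moreover $\|\nabla f-\nabla f_\delta\|\le\iota\sqrt d$ on $U\cap G$.
\end{lemma}

We call $(\iota,\delta,G,r)$ a \emph{splitting}, always with $\iota\le\gamma/2$, and
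put $Y=U\cap G$. On $Y$ we have $\Theta\cdot\nabla f_\delta\ge\gamma d/2$. With
$L=2R+M$ and $h_0=1/(5R)$, define the slope and the curvature at $x\in Y$ by
\[
 n(x)=\frac{\|\nabla f_\delta(x)\|}{\sqrt d}\in[\gamma/2,L],\qquad
 h(x)=\max\Big\{h_0,\frac{\Delta f_\delta(x)}{2d\,n(x)}\Big\}\in[h_0,h_{\max}].
\]
The bound $h_{\max}$ is independent of $d$, but it grows as $\delta\to0$. This is the
main difficulty, because the splitting must be chosen \emph{after} $\tau$. All
constants that determine $\tau$ must therefore be uniform in $\delta$.

For $0<\kappa\le1/2$ and a \emph{label}
$(n^\circ,h^\circ)\in[\gamma/2,2L]\times[h_0,2h_{\max}]$ define the cell
\[
 \cell(n^\circ,h^\circ)=\big\{x\in Y:\ n(x)/n^\circ\in[1-\kappa,1],\
 h(x)/h^\circ\in[1-\kappa,1]\big\}.
\]
In a cell the success probability is at least about $e^{-(uh^\circ)^2/2}$.
Conditioning on success can inflate the density of the parent by the inverse of
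this factor. The next lemma shows that mutation more than makes up for this, unless
the density is already well spread over the sub-level set.

\begin{lemma}\label{lem:smoothing}
There are $\kappa\in(0,1/2]$ and $\delta_0>0$, depending only on $M,\gamma,\vartheta$,
such that the following holds for every splitting with $\delta\le\delta_0$ and all
large $d$. If $\rho\ge0$ vanishes outside $\cell(n^\circ,h^\circ)$,
$g=\rho\f^{1/2}\in L^2$ and $u\le1/\iota$, then
\[
 \|P_\sigma g\|_2\le\max\Big\{e^{-(1+\kappa)(uh^\circ)^2/2}\|g\|_2,\ e^d\|\rho\|_1\Big\}.
\]
\end{lemma}

We fix this $\kappa$, and from now on all splittings have $\delta\le\delta_0$.

\begin{definition}
Iteration $t$ is \emph{regular} for a splitting if $u_t\le1/\iota$ and
$P_{\sigma_t}r(m_t)-r(m_t)\le\gamma u_t/4$.
\end{definition}

The second condition fails when many coordinates sit at kinks, where the success
probability can be exponentially small. Such states exist, but the run spends
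little time in them.

\begin{lemma}\label{lem:irregular}
There is $C_1$, depending only on $M,\gamma,c_+,c_-$, such that for every splitting
and every integer $C\ge1$, w.h.p.\ at most $C_1\iota\,Cd$ of the first $Cd$
iterations are irregular.
\end{lemma}

Let $\Phi$ be the standard normal distribution function and
\[
 q(s)=\tfrac12\,\Phi\big(-(1+\kappa/4)s-2\big).
\]

\begin{lemma}\label{lem:success}
There is $\iota_0>0$, depending only on $\kappa$ and $\gamma$, such that the following
holds for every splitting with $\iota\le\iota_0$ and all large $d$. If iteration $t$
is regular and $m_t\in Y$, then $\Pr_t(D_t\ge\gamma u_t/2)\ge q(u_th(m_t))$.
\end{lemma}

Since $(1+\kappa/4)^2<1+\kappa$, the factor in Lemma~\ref{lem:smoothing} is much
smaller than $q(s)$ when $s=uh^\circ$ is large. A small target success rate keeps $s$
large most of the time. This gives the main result of the section.

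\begin{lemma}\label{lem:avoid}
There is $\tau_1>0$, depending only on $\kappa$, such that the following holds for
$\tau\le\tau_1$. For every integer $C\ge1$ and every deterministic set $Z\subset\R^d$
with $\Lambda(Z)\le2e^{-Kd}$, w.h.p.\ there is no $t\le Cd$ with $m_t\in Z$ and
$f(m_t)>\varepsilon d$.
\end{lemma}

\section{Global Optimization and Premature Convergence}\label{sec:main}

Recall that $f$ has the form \eqref{eq:f} and that its global minimum is $0$.

\begin{theorem}\label{thm:lipschitz}
Let $\psi$ be bounded and Lipschitz, with $\varphi'\ne0$ almost everywhere. For all
$\varepsilon>0$ and $M$ there is $\tau_0>0$ with the following property. For all fixed
parameters with $c_+\le1/3$ and $\tau\le\tau_0$ there is an integer $C$ such that
Algorithm~\ref{alg}, from any diffuse start, satisfies
\[
 \Pr\big(f(m_{Cd})\le\varepsilon d\big)\to1\qquad(d\to\infty).
\]
\end{theorem}
\begin{proof}
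Enlarge $M$ so that it bounds the Lipschitz constant, and let
$\tau_0=\min\{\tau_1,q(1)/12\}$. Fix a splitting with $\iota\le\iota_0$ and
$C_1\iota\le1/4$. Put $u_*=1/h_{\max}$ and $q_*=q(h_{\max}/\iota)$. Choose an integer
$C>8M/(\gamma u_*q_*)$ and let $T=Cd$.

We show that a number of events, each holding w.h.p., are together incompatible with
$f(m_T)>\varepsilon d$. If $f(m_T)>\varepsilon d$, then Lemma~\ref{lem:avoid} with
$Z=B\setminus Y$ gives $m_t\in Y$ for all $t\le T$. By Lemma~\ref{lem:irregular}, at
most $T/4$ iterations are irregular.

The quantity $(\log(u_*/u_t))_+$ starts at $O(\log d)$. A failure raises it by at most
$|c_-|\le2\tau c_+$. A success never raises it, and lowers it by $c_+$ if
$u_t\le u_*/2$. So there are at most $2\tau T+O(\log d)$ successes with
$u_t\le u_*/2$. By Lemma~\ref{lem:success}, a regular iteration with $m_t\in Y$ and
$u_t\le u_*/2$ succeeds with conditional probability at least $q(1)\ge12\tau$. By
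Azuma's inequality there are at most $T/6+o(d)\le T/4$ such iterations.

This leaves at least $T/2$ regular iterations with $m_t\in Y$ and $u_t>u_*/2$. Each
lowers $f$ by at least $\gamma u_*/4$ with conditional probability at least $q_*$.
Azuma's inequality gives $\sum_tD_t\ge\gamma u_*q_*T/8-o(d)>Md$, which is impossible.
\end{proof}

We turn to functions that are not Lipschitz. Since
$f(x)\ge\|x\|^2-\|\psi\|_\infty d$, a run that starts far enough from the origin
must reduce $\|m_t\|^2$ by an amount of order $d$ to approximate the minimum. The next
three theorems exclude this. In particular they exclude the conclusion of
Theorem~\ref{thm:lipschitz} for the uniform start on $[y,y+1]^d$ with large $y$.

\begin{theorem}\label{thm:premature}
Let $\varphi$ be $\omega$-rough for a gauge $\omega$. For all fixed $c_+>0>c_-$, every
bounded start and all large $d$, the parents of Algorithm~\ref{alg} converge almost
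surely, and
\[
 \E\Big[\|m_0\|^2-\inf_{t\ge0}\|m_t\|^2\Big]
 =O\Big(\frac{\sqrt d}{\omega(d^{-1/2})}\Big)=o(d).
\]
\end{theorem}
\begin{proof}
Let $\omega_t=\omega(\sigma_t)$ and $b=1-e^{\alpha c_-}>0$. The properties of a gauge
give $\E_t\omega_{t+1}\le(e^{c_+}p_t+1-b)\omega_t$. Summing over $t$,
\[
 b\sum_{t<T}\E\omega_t\le\omega(1)+e^{c_+}\sum_{t<T}\E[p_t\omega_t].
\]
Apply Lemma~\ref{lem:progress} with $w=c\,\omega_t$ and the constant $\eta$ defined by
$e^{c_+}C_0\eta/\sqrt c=b/2$. It gives
$e^{c_+}p_t\omega_t\le b\,\omega_t/2+O(d^{-1/2})\,\E_tD_t$. Since $\sum_tD_t\le Md$ and
$T$ is arbitrary,
\[
 \sum_{t\ge0}\E\omega_t=O(\sqrt d).
\]
As $\omega(\sigma)\ge\omega(1)\min\{\sigma,1\}$, almost surely
$\sum_t\sigma_t<\infty$, and so $(m_t)$ converges. A gauge also satisfies
$\min\{u_t,1\}\le\omega_t/\omega(d^{-1/2})$. The claim follows by summing
\eqref{eq:gamma}.
\end{proof}

In the H\"older case, replacing the success rule does not help.

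\begin{theorem}\label{thm:anyrule}
Let $0<H<1$, let $\psi$ be $H$-H\"older, and let $\varphi$ be $\sigma^H$-rough. If
$\log T=o(d^{(1-H)/(3-H)})$, then for every step size rule and every bounded start
\[
 \E\Big[\|m_0\|^2-\min_{t\le T}\|m_t\|^2\Big]=o(d).
\]
\end{theorem}
\begin{proof}
We may assume $T\ge d$. Put $s=2\sqrt{\log T}$ and $\bar\sigma=4Rs/\sqrt d=o(1)$.
Outside an event of probability at most $T(2e^{-s^2/2}+e^{-d/16})=o(1)$, we have
$|m_t\cdot z_t|\le sR\sqrt d$ and $\|z_t\|^2\ge d/2$ for all $t<T$. The exceptional
event contributes $o(d)$ to the expectation. On its complement, $\Gamma_t=0$ if
$\sigma_t>\bar\sigma$, and otherwise
$\Gamma_t\le2sR\sqrt d\,\bar\sigma^{1-H}\sigma_t^H$. Also $\Gamma_t=0$ at a failure.
Lemma~\ref{lem:rare} and $\sum_tD_t\le Md$ give
\[
 \sum_{t<T}\E\big[p_t\sigma_t^H;\ \sigma_t\le\bar\sigma\big]
 \le Ms\sqrt d/c+Te^{-s^2/2}=O(s\sqrt d).
\]
So the complement contributes
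$O(ds^2\bar\sigma^{1-H})=O(d\,s^{3-H}d^{-(1-H)/2})=o(d)$.
\end{proof}

There is no gap between the two regimes. A \emph{modulus} is a continuous, concave,
non-decreasing function $\mu$ on $[0,\infty)$ that vanishes exactly at $0$. We say that
$\psi$ has modulus $\mu$ if $|\psi(y)-\psi(y')|\le\mu(|y-y'|)$ for all $y,y'$.

\begin{theorem}\label{thm:threshold}
Consider all bounded $\psi$ with modulus $\mu$ for which
$\{y:\varphi'(y)\text{ exists and equals }0\}$ is a null set. The conclusion of
Theorem~\ref{thm:lipschitz} holds for all of them if and only if
$\sup_{y>0}\mu(y)/y<\infty$.

If the supremum is infinite, there are such a $\psi$ and dimensions $d_k\to\infty$ along
which $\E[\|m_0\|^2-\min_{t\le Cd}\|m_t\|^2]=o(d)$ for every $C$, every step size rule
and every bounded start.
\end{theorem}
\begin{proof}
If the supremum is finite, Theorem~\ref{thm:lipschitz} applies. Otherwise
$\mu(y)/y\to\infty$ as $y\to0$, by concavity. Choose $\delta_k=d_k^{-1/2}$ decreasing so
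fast that
\[
 2k\delta_k\le2^{-k}\mu(2\delta_k),\qquad\sum_{j>k}j\delta_j\le\delta_k,\qquad
 \delta_k\Big(1+\sum_{j<k}j/\delta_j\Big)\le1,
\]
and let $\psi(y)=\sum_{k\ge1}k\delta_k\cos(y/\delta_k)$ plus a constant. Over a distance
$y$ the $k$-th term varies by at most $k\min\{y,2\delta_k\}\le2^{-k}\mu(y)$, so $\psi$
has modulus $\mu$. Taylor expansion of the square and of the terms $j<k$ gives
\[
 \frac{\varphi(x+u\delta_kz)}{k\delta_k}=\cos(x/\delta_k+uz)+A(z)+E(z),
\]
where $A$ is affine and $|E(z)|\le(1+u^2z^2)/k$.

Fix $\eta\in(0,1)$. There is $c_\eta>0$ such that
$\Pr(|\cos(\theta+uz)+A(z)|\le2c_\eta)\le1/4$ for all $\theta$, all affine $A$ and all
$u\in[\eta,1/\eta]$. This is clear when $A$ has a large coefficient. The remaining
parameters form a compact set, and none of the corresponding laws has an atom. Hence for
large $k$,
\[
 Q(u\delta_k,\,c_\eta k\delta_k)\le1/2\qquad\text{for all }u\in[\eta,1/\eta].
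\]
In particular $\varphi$ is nowhere differentiable, so $\psi$ belongs to the class under
consideration.

Let $d=d_k$. If $u_t\in[\eta,1/\eta]$, then Lemma~\ref{lem:progress}, with $\eta^2$ in
place of $\eta$, gives $p_t\le2C_0\eta^2+\E_tD_t/(\eta^2c_\eta k)$. The expected sum of
$p_t$ over these iterations $t<Cd$ is therefore at most $2C_0\eta^2Cd+o(d)$. By
\eqref{eq:gamma} and the Cauchy--Schwarz inequality, they contribute at most
$C'\eta d+o(d)$ to $\sum_{t<Cd}\E\Gamma_t$, with $C'$ independent of $\eta$. A bound of
the same form holds for the iterations with $u_t<\eta$, by \eqref{eq:gamma}. It also holds
for those with $u_t>1/\eta$. There $\Gamma_t>0$ requires
$\sigma_t\|z_t\|^2<2|m_t\cdot z_t|$, which has probability at most $16R^2\eta^2+o(1)$.
Finally let $\eta\to0$.
\end{proof}

\section{Case Studies}\label{sec:cases}

In each example $\psi$ is given up to an additive constant. All conclusions carry over
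to rotations and to strictly increasing transformations of $f$.

\subsection{Rastrigin Function with Kinks}

Let $\psi(y)=A\operatorname{dist}(y,\mathbb Z)$ with large $A$. Every integer point of
$(-A/2,A/2)^d$ is a strict local minimum. Near it lie ridges on which all coordinates but
one are integers. On these ridges small steps succeed with probability exponentially
small in $d$. So for any fixed $\tau$ and large $d$, the improvability condition of
\citet{glasmachers} fails there.

Theorem~\ref{thm:lipschitz} nevertheless applies, even if the run starts in a small fixed
cube around a bad local minimum. This does not contradict elitism: some coordinates climb
over barriers while the others descend by a larger total amount.

\subsection{Dense Local Minima}

Let $S\subset\R$ be a $1$-periodic set of measure $1/2$ per period, such that both $S$ and
its complement meet every interval in positive measure. Let $\psi'=A$ on $S$ and
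$\psi'=-A$ elsewhere. Then $\varphi$ is monotone on no subinterval of $(-A/2,A/2)$. The
local minima of $f$ are dense in $(-A/2,A/2)^d$ and every point of this cube is Clarke
stationary, so a guarantee of Clarke stationarity says nothing there.
Theorem~\ref{thm:lipschitz} applies for every $A>0$, since $\varphi'(y)=2y\pm A\ne0$ almost
everywhere.

\subsection{Sphere with a Weierstrass Perturbation}

Let $\psi(y)=A\sum_{k\ge0}2^{-Hk}\cos(2^ky)$ with $0<H<1$. This function is $H$-H\"older,
and $\varphi$ is $\sigma^H$-rough by Lemma~\ref{lem:lacunary}. For small $A>0$ the function
$f/d$ is uniformly close to $\|x\|^2/d$, so the landscape looks far more benign than the
previous two. Yet by Theorem~\ref{thm:premature} the whole run gains only $O(d^{(1+H)/2})$
in expected squared distance. By Theorem~\ref{thm:anyrule}, no step size rule gains an
amount of order $d$ in polynomial time.

The gauge $\omega(\sigma)=A\sigma\log(e+1/\sigma)$ gives a perturbation that is H\"older of
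every order below one. For it, Theorem~\ref{thm:premature} bounds the gain by
$O(d/\log d)$.

\section{Conclusions and Future Work}

For the family \eqref{eq:f} in high dimension, the decisive obstacle for the (1+1)-ES is
roughness on small scales. On non-degenerate Lipschitz functions, a small target success
rate lets mutation keep the parent spread out, however many local minima there are. On
rough functions, selection uses up the available decrease of $f$ on fine structure.

The following questions remain open.
\begin{itemize}
\item We give no explicit bounds on $\tau_0$, on $C$, or on the dimension from which
Theorem~\ref{thm:lipschitz} takes effect. The values implicit in the proof are far from
practical.
\item Theorem~\ref{thm:threshold} classifies moduli of continuity, not individual
functions. Isolated cusps and jumps are not covered. A square integrable derivative may
suffice for Theorem~\ref{thm:lipschitz}.
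\item We do not know the optimal exponent in Theorem~\ref{thm:anyrule}.
\item We treat neither covariance matrix adaptation nor objectives that fail to be
separable in every orthonormal basis.
\end{itemize}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lacunary}]
The event $|\varphi(x+\sigma z)-y|\le\omega(\sigma)$ confines $(x+\sigma z)^2$ to an interval
of length $\ell=2\omega(\sigma)+2M$. So it has probability at most $\sqrt\ell/\sigma$. This is
at most $1/2$ for all $\sigma$ above some $\sigma_*\ge2$.

For $\sigma\le\sigma_*$ choose $\delta=2^{-k}\le1$ with $1\le\sigma/\delta\le\sigma_*$. Then
$\omega(\sigma)\le\sigma_*\omega(\delta)$. We can write
\[
 \varphi(x+\delta y)/\omega(\delta)=A(y)+E(y),\qquad A\text{ affine},\quad|E(y)|\le C(1+y^2),
\]
with $C$ independent of $x$ and $k$. Indeed, the terms $j\ge k$ of $\psi$ sum to at most a
constant times $\omega(\delta)$. The term $j<k$ has Taylor remainder at most
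$\omega(2^{-j})4^{j-k}y^2\le\omega(\delta)2^{j-k}y^2$. The square has remainder
$\delta^2y^2\le\omega(\delta)y^2/\omega(1)$.

Let $\chi$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals
$1$ at $1$. Integration against $\chi$ annihilates polynomials and all terms of $\psi$ except the
$k$-th. Hence $|\int E\chi|=1/2$.

If the lemma were false, there would be functions $E_n$ of this kind and affine functions $A_n$
with $E_n+A_n\to0$ in measure on bounded sets. The bound on $E_n$ forces the coefficients of
$A_n$ to be bounded. Dominated convergence gives $\int E_n\chi=\int(E_n+A_n)\chi\to0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Drop the index $t$. At least $3d/4$ coordinates satisfy $|m_i|\le2R$. For these, let
$X_i=(\varphi(m_i)-\varphi(m_i+\sigma z_i))/\sigma^H$, and let $S$ be their sum. H\"older
continuity gives $|X_i|\le C(1+z_i^2)$, and roughness bounds $\operatorname{Var}X_i$ from below.
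Condition on the other $z_i$. Then success means $S\ge y$ for some number $y$, and
$D=\sigma^H(S-y)_+$. Let $\ell=\sqrt d/(C's)$, with a constant $C'\ge1$ chosen below. Note that
$\ell\to\infty$ and $\ell\le\sqrt d$. It suffices to show, for all $y$ and a constant $c'>0$,
\begin{equation}\label{eq:overshoot}
 \Pr(S\ge y+\ell)\ge c'\big(\Pr(S\ge y)-e^{-s^2/2}\big).
\end{equation}

For $0\le\lambda\le1/\ell$ let $\Pr^\lambda$ be the law tilted by $e^{\lambda S}$, and let
$y(\lambda)$ be the mean of $S$ under it. The $X_i$ remain independent. For large $d$ their
variances are bounded above and below and their third absolute moments are bounded, by constants
independent of $C'$. We distinguish three cases.

If $y\le y(0)$, then $\Pr(S\ge y+\ell)\ge\Pr(S\ge\E S+\sqrt d)\ge c'$ by the Berry--Esseen
theorem.

If $y\ge y(1/\ell)$, Chernoff's bound gives
$\Pr(S\ge y)\le\exp(-\int_0^{1/\ell}\lambda y'(\lambda)\,d\lambda)$. Here $y'(\lambda)$ is the
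tilted variance of $S$, which is of order $d$. For large $C'$ the bound is at most $e^{-s^2/2}$,
and \eqref{eq:overshoot} is trivial.

Otherwise $y=y(\lambda)$ for some $\lambda\in(0,1/\ell)$. By the Berry--Esseen theorem, whose
error is $O(1/\sqrt d)$, both $\Pr^\lambda(y\le S<y+\ell)$ and $\Pr^\lambda(y+\ell\le S<y+2\ell)$
are of exact order $\ell/\sqrt d$. On these two events the density $d\Pr/d\Pr^\lambda$ varies by a
factor of at most $e^2$. So $\Pr(y\le S<y+\ell)$ is at most a constant times $\Pr(S\ge y+\ell)$,
which gives \eqref{eq:overshoot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Almost everywhere on $B\setminus U$ we have
$R^2d-\|x\|^2+d-\Theta\cdot\nabla f/\gamma\ge0$. Therefore
\[
 \Lambda(B\setminus U)\le\Big(e^{R^2+1}\int e^{-y^2-\vartheta(y)\varphi'(y)/\gamma}\,dy\Big)^d .
\]
For $\vartheta=\operatorname{sign}\varphi'$ the integral tends to $0$ as $\gamma\to0$, because
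$\varphi'\ne0$ almost everywhere. Fix $\gamma$ so that the bracket is less than $e^{-K}$. Then
approximate $\operatorname{sign}\varphi'$ almost everywhere by smooth, compactly supported
functions with values in $[-1,1]$. Since $|\varphi'(y)|\le2|y|+M$, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\psi^\delta=\psi-P_\delta\psi$ and
$\ell_\delta(y)=\sup_{w\ne0}|\psi^\delta(y+w)-\psi^\delta(y)|/|w|\le2M$. We claim that
$\ell_\delta(y)\to0$ as $\delta\to0$ whenever $\psi'(y)$ exists.

Put $E(w)=\psi(y+w)-\psi(y)-\psi'(y)w$. Then $E$ is Lipschitz, $E(w)/w\to0$ as $w\to0$, and
$\psi^\delta(y+\cdot)=E-P_\delta E$. Fix $A>0$. For $|w|\ge A\delta$ the difference quotient is at
most $2M/A$, since $|\psi^\delta|\le M\delta$. For $|w|\le A\delta$ it is at most
\[
 \sup_{0<|w|\le A\delta}\frac{|E(w)|}{|w|}
 +\sup_{|w|\le A\delta}\frac{|\E[E(w+\delta z)z]|}{\delta},
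\]
which tends to $0$. As $A$ is arbitrary, the claim follows.

Let $G=\{x:\sum_i\ell_\delta(x_i)^2\le\iota^2d\}$ and $\lambda=(R^2+K+1)/\iota^2$. Then
\[
 \Lambda(B\setminus G)\le\Big(e^{-K-1}\int e^{\lambda\ell_\delta(y)^2-y^2}dy\Big)^d .
\]
The integral tends to $\sqrt\pi<e$ as $\delta\to0$, which gives the volume bound. By the
Cauchy--Schwarz inequality,
$|(f-f_\delta)(x)-(f-f_\delta)(x')|\le\iota\sqrt d\,\|x-x'\|$ for all $x'\in G$ and all
$x\in\R^d$. This gives the gradient bound. It also shows that the McShane extension
\[
 r(x)=\inf_{x'\in G}\big[(f-f_\delta)(x')+\iota\sqrt d\,\|x-x'\|\big]
\]
has the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
Define
\[
 h_1=\frac{4L\|\vartheta'\|_\infty}{\gamma},\qquad\beta_-=\frac{2h_0}{L},\qquad
 \beta_+=\frac{4h_1}{\gamma},\qquad C_{\rm LS}=\frac{e^{2\beta_+M}}{4\beta_-}.
\]
Let $\delta_0=1/(2\beta_+M)$. Choose $\kappa\le1/2$ with $5\sqrt\kappa\le\gamma/(5L)$ and
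$25\kappa h_1^2C_{\rm LS}\le1/2$. Below, the $O$- and $o$-terms may depend on $\iota$ and
$\delta$, but they are uniform in $\rho$, $u$ and the label.

Suppose that $\|P_\sigma g\|_2$ exceeds both terms of the maximum. Let
$v=P_\sigma g/\|P_\sigma g\|_2$. This is a positive Schwartz function, and $v^2$ is a probability
density. For vector fields put $\langle X,X'\rangle=\frac1d\int X\cdot X'$, with norm $|\cdot|$.
Let $a=-2\nabla v$ and $b=v\nabla f_\delta$.

\emph{Step 1: $|a|$ is small.} By Plancherel's theorem and Jensen's inequality,
$\|g\|_2^2\ge\|P_\sigma g\|_2^2\exp(\sigma^2\|\nabla v\|_2^2)$. The exponent equals $u^2|a|^2/4$.
Our supposition therefore gives
\begin{equation}\label{eq:a}
 |a|^2<4(1+\kappa)(h^\circ)^2 .
\end{equation}

\emph{Step 2: $v^2$ is concentrated near the cell $\cell$.} We have
$\operatorname{dist}(x,\cell)P_\sigma g(x)\le\E[\sigma\|z\|g(x+\sigma z)]$, and the right side has
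$L^2$ norm at most $u\|g\|_2$. By supposition $\|g\|_2/\|P_\sigma g\|_2=O(1)$. Hence
$\int\operatorname{dist}(x,\cell)^2v^2=O(1)$.

Between $x'\in\cell$ and any $x$, each of the functions $\|x\|/\sqrt d$,
$\|\nabla f_\delta\|/\sqrt d$, $\Delta f_\delta/d$ and $\Theta\cdot\nabla f_\delta/d$ changes by
$O(\|x-x'\|/\sqrt d)$. So their bounds on $\cell$ carry over to averages under $v^2$, up to $o(1)$.
In particular
\[
 |vx|\le R+o(1),\qquad|b|\le n^\circ+o(1),\qquad\langle b,v\Theta\rangle\ge\gamma/2-o(1).
\]

\emph{Step 3: $a$ is nearly parallel to $b$.} Integration by parts gives
$\langle a,vX\rangle=\frac1d\int v^2\operatorname{div}X$. With $X=x$ we get $1\le|a|(R+o(1))$. By
\eqref{eq:a}, $h^\circ\ge(1-o(1))/(\sqrt6R)>2h_0$. Thus $h>h_0$ on $\cell$, and so
$\Delta f_\delta=2d\,nh$ there. With $X=\nabla f_\delta$ we get
$\langle a,b\rangle\ge2(1-\kappa)^2h^\circ n^\circ-o(1)$. For $\beta=2h^\circ/n^\circ$ it follows
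that
\begin{equation}\label{eq:parallel}
 |a-\beta b|^2\le4(h^\circ)^2\big[2+\kappa-2(1-\kappa)^2\big]+o(1)\le25\kappa(h^\circ)^2 .
\end{equation}

\emph{Step 4: $\beta$ is bounded independently of $\delta$.} With $X=\Theta$,
\[
 \|\vartheta'\|_\infty\ge\langle a,v\Theta\rangle
 \ge\beta\langle b,v\Theta\rangle-5\sqrt\kappa\,h^\circ
 \ge h^\circ\Big(\frac\gamma{2L}-\frac\gamma{5L}-o(1)\Big).
\]
So $h^\circ\le h_1$ for large $d$, and $\beta\in[\beta_-,\beta_+]$.

\emph{Step 5: relative entropy.} Let $\pi_\beta$ be the probability density proportional to
$e^{-\beta f_\delta}$. It is a product of Gaussians of variance $1/(2\beta)$, each perturbed by a
potential of oscillation at most $2\beta M$. The Gaussian logarithmic Sobolev inequality, its
stability under bounded perturbations and tensorization \citep{gross,holley} give
\[
 \int v^2\log\frac{v^2}{\pi_\beta}
 \le\frac{e^{2\beta M}}{4\beta}\int\|2\nabla v+\beta v\nabla f_\delta\|^2
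 \le C_{\rm LS}\,d\,|a-\beta b|^2\le\frac d2 ,
\]
where the last step uses \eqref{eq:parallel} and $h^\circ\le h_1$.

By Jensen's inequality the left side is at least $-2\log\int v\sqrt{\pi_\beta}$. For $x\in B$,
\[
 \frac{P_\sigma\sqrt{\pi_\beta}(x)}{\sqrt{\pi_\beta(x)}}
 \le\E\exp\Big(-\tfrac\beta2\sigma\nabla f_\delta(x)\cdot z+O(\sigma^2)\|z\|^2\Big)=O(1).
\]
On $\{f\le f(x)\}$ we have $\pi_\beta\ge e^{-2\beta M\delta d}\pi_\beta(x)\ge e^{-d}\pi_\beta(x)$.
Hence $\f\,\pi_\beta\le e^d$. Consequently
\[
 \int(P_\sigma g)\sqrt{\pi_\beta}=\int g\,P_\sigma\sqrt{\pi_\beta}
 \le O(1)\,e^{d/2}\|\rho\|_1\le O(1)\,e^{-d/2}\|P_\sigma g\|_2 .
\]
So the relative entropy is at least $d-O(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:irregular}]
Let $T=Cd$.

\emph{Large steps.} The variables $\xi_t=m_t\cdot z_t/\|m_t\|$ are independent and standard normal.
W.h.p.\ $\sum_{t<T}\xi_t^2\le2T$ and $d/2\le\|z_t\|^2\le4d$ for all $t<T$. A success then changes
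$\|m_t\|^2$ by at least $u_t^2/2-2Ru_t|\xi_t|\ge u_t^2/4-4R^2\xi_t^2$. Since all parents lie in $B$,
\begin{equation}\label{eq:usquared}
 \sum_{t<T\text{ successful}}u_t^2\le36R^2T .
\end{equation}
So at most $576R^2\iota^2T$ successes have $u_t>1/(4\iota)$. Only these can raise
$(\log(2\iota u_t))_+$, each by at most $c_+$. This quantity starts at $O(\log d)$, and every failure
with $u_t>1/\iota$ lowers it by $|c_-|$. Hence at most $576R^2\iota^2T/\tau+O(\log d)$ iterations have
$u_t>1/\iota$.

\emph{Kinks.} It remains to show that w.h.p.
\begin{equation}\label{eq:kinks}
 \sum_{t\in I}\frac{P_{\sigma_t}r(m_t)-r(m_t)}{u_t}\le2A\iota T
 \qquad\text{for all }I\subset\{0,\dots,T-1\},
\end{equation}
with $A$ depending only on $M$ and $c_-$. Then the second condition of regularity fails at most
$8A\iota T/\gamma$ times.

Fix $I$ and a pattern of successes and failures. There are $4^T$ choices. The pattern determines all
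$\sigma_t$. Let $\theta_t=1+\sum\sigma_j^2$, where the sum is over the successful $j<t$. Let $X$ be
Brownian motion started from Lebesgue measure, and let $B'$ be the centered ball of radius
$(R+2)\sqrt d$. The density of $m_0$ is at most $2M^dP_1\mathbf1_{B'}$. Dropping the conditions that
enforce the pattern only increases probabilities. So, on the event that the pattern occurs, the law of
$(m_t)_{t\le T}$ is at most $2M^d$ times the law of $(X_{\theta_t})_{t\le T}$ restricted to
$\{X_0\in B',\,X_{\theta_T}\in B\}$.

Let $J_t=[\theta_t',\theta_t]$ with $\theta_t'=\theta_t-\sigma_t^2/2$. Since $e^{2c_+}<2$ and
$\sigma_0\le1$, the interval $J_t$ lies within the time interval of the last success before $t$, or within
$[0,1]$ if there is none. Thus intervals belonging to different parents do not overlap. For equal parents,
$\Lambda(J_t\cap J_j)/(\sigma_t\sigma_j)=\frac12e^{c_-|t-j|}$. Therefore
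\begin{equation}\label{eq:qv}
 \int\Big(\sum_{t\in I}\mathbf1_{J_t}/\sigma_t\Big)^2\le\frac{T}{1-e^{c_-}} .
\end{equation}

With $\tilde P=P_{\sigma_t/\sqrt2}$ we have $P_{\sigma_t}=\tilde P^2$, and so
\[
 (P_{\sigma_t}r-r)(X_{\theta_t})
 =\big[\tilde Pr(X_{\theta'_t})-r(X_{\theta_t})\big]
 +\big[\tilde P(\tilde Pr)(X_{\theta_t})-\tilde Pr(X_{\theta'_t})\big].
\]
By It\^o's formula, the first bracket is a stochastic integral over $J_t$ whose integrand has norm at most
$\iota\sqrt d$. By \eqref{eq:qv}, the sum of the first brackets with weights $1/u_t$ has quadratic
variation at most $\iota^2T/(1-e^{c_-})$. Given $X_0$, it exceeds $A\iota T$ with probability at most
$\exp(-A^2(1-e^{c_-})T/2)$.

The law of $X$ on $[0,\theta_T]$ is invariant under time reversal. For the reversed path, the second bracket
has the same form as the first, with $\tilde Pr$ in place of $r$. So the same bound holds for the sum of the
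second brackets, given $X_{\theta_T}$. Altogether \eqref{eq:kinks} fails with probability at most
\[
 4^T\cdot2M^d\cdot2\Lambda(B')\exp\big(-A^2(1-e^{c_-})T/2\big).
\]
Since $T\ge d$ and $\Lambda(B')\le(5(R+2))^d$, this is $o(1)$ for a suitable $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
Drop the index $t$. Let $n=n(m)$, $s=uh(m)$ and
$\xi=-\nabla f_\delta(m)\cdot z/\|\nabla f_\delta(m)\|$. Taylor expansion in each coordinate gives
\[
 f_\delta(m+\sigma z)-f_\delta(m)=-un\xi+\tfrac12\sigma^2\Delta f_\delta(m)+E_1\le un(s-\xi)+E_1,
\]
where $\E|E_1|=O(\sigma^2\sqrt d+\sigma^3d)=O(u/\sqrt d)$. Put $E_2=r(m+\sigma z)-P_\sigma r(m)$. By
Lemma~\ref{lem:split}, regularity and $n\ge\gamma/2$,
\[
 f(m+\sigma z)-f(m)\le un(s-\xi+\tfrac12)+E_1+E_2 .
\]
The right side is at most $-un\le-\gamma u/2$ provided that
\[
 \xi\ge(1+\kappa/4)s+2,\qquad E_1\le un/4,\qquad E_2\le un(\kappa s+1)/4 .
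\]
The first event has probability $2q(s)$. The second fails with probability $o(1)$. This is at most $q(s)/2$
for large $d$, since $s\le h_{\max}/\iota$. The variable $E_2$ is a centered $\iota u$-Lipschitz function of
$z$. By Gaussian concentration, the third event fails with probability at most
$\exp(-\gamma^2(\kappa s+1)^2/(128\iota^2))$. For small $\iota_0$ this is at most $q(s)/2$ for all $s\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avoid}]
\emph{Step 1: a weight on step sizes.} Choose $s_0>0$ such that $e^{-(1+\kappa)s^2/2}\le q(s)/2$ for all
$s\ge s_0$. Let $N(s)=1$ for $s\le s_0$, and $N(s)=e^{-(1+\kappa)s^2/2}$ for $s>s_0$. Define $\lambda$ by
$e^{-\lambda c_+}=q(s_0)/2$, and let $W(s)=\max\{1,2s_0/s\}^\lambda$. Since
$\lambda|c_-|=\lambda c_+\tau/(1-\tau)$, there is $\tau_1$ depending only on $\kappa$ such that
$\tau\le\tau_1$ implies $e^{\lambda|c_-|}\le1+q(4s_0)/2$. We claim that
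\begin{equation}\label{eq:W}
 (1-q(s))\,W(se^{c_-})+N(s)\,W(se^{c_+})\le W(s)\qquad\text{for all }s>0 .
\end{equation}
Indeed, $W(se^{c_-})/W(s)$ equals $1$ for $s\ge4s_0$ and is at most $1+q(s)/2$ otherwise. So the first term is
at most $(1-q(s)/2)W(s)$. The second term is at most $q(s)W(s)/2$, by the choice of $\lambda$ if $s\le s_0$
and by the choice of $s_0$ otherwise.

\emph{Step 2: splitting and labels.} Let $T=Cd$ and $\zeta_1=1/(6C)$. Fix a splitting with $\iota\le\iota_0$
and $C_1\iota C\log(1/\zeta_1)\le1$. Take a finite set of $J$ labels, independent of $d$, such that every
$x\in Y$ has a \emph{central} label, meaning one for which both $n(x)/n^\circ$ and $h(x)/h^\circ$ lie in
$[1-2\kappa/3,\,1-\kappa/3]$.

We attach a label to the run. Initially it is a central label of $m_0$, or arbitrary if $m_0\notin Y$.
Whenever a new parent lies in $Y$ but outside the current cell, we switch to a central label of that parent.

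The functions $n$ and $h$ are $O(d^{-1/2})$-Lipschitz on $Y$. So each switch requires the parent to have moved
by at least a constant times $\sqrt d$ since the previous one. By \eqref{eq:usquared} and the Cauchy--Schwarz
inequality, the path of the parent up to time $T$ has length $O(d)$ w.h.p. Hence w.h.p.\ there are $O(\sqrt d)$
switches.

Let $\zeta_2=(h_0/2h_{\max})^\lambda/(2CJ)$. Define the discount $\zeta^{(t)}$ as the product of a factor
$\zeta_1$ for each irregular iteration and a factor $\zeta_2$ for each switch, among the first $t$ iterations.
By Lemma~\ref{lem:irregular},
\begin{equation}\label{eq:discount}
 \zeta^{(T)}\ge e^{-2d}\qquad\text{w.h.p.}
\end{equation}

\emph{Step 3: the potential.} At time $t$ only finitely many step sizes $\sigma$ are possible. For each of them
and each label $j=(n^\circ,h^\circ)$, let $\rho_{t,\sigma,j}$ be the density of the measure
\[
 A\mapsto\E\big[\zeta^{(t)};\ m_t\in A,\ \sigma_t=\sigma,\ \text{the label at time $t$ is }j,\
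 m_0,\dots,m_{t-1}\in Y\big].
\]
Define
\[
 V_t=\sum_{\sigma,j}W(uh^\circ)\,\big\|\rho_{t,\sigma,j}\f^{1/2}\big\|_2 .
\]
Since $\sigma_0\ge d^{-M}$, we have $V_0\le d^{O(1)}(M^d\Lambda(B))^{1/2}\le d^{O(1)}(eM)^d$.

Fix $\sigma$ and $j$. Write $s=uh^\circ$, $\rho=\rho_{t,\sigma,j}\mathbf1_Y$ and $g=\rho\f^{1/2}$. These functions
vanish outside the cell of $j$. A failure multiplies $g$ by the failure probability. A success turns $g$ into a
function bounded by $P_\sigma g$, because elitism ensures that $\f$ does not increase. The same holds for any
restriction of $g$. We split the contribution of $(\sigma,j)$ to $V_{t+1}$ into three parts.
\begin{itemize}
\item \emph{Regular iterations without a switch.} By Lemma~\ref{lem:success} the failure probability is at most
$1-q(s)$. For successes we use Lemma~\ref{lem:smoothing} if $s>s_0$, in which case $W(se^{c_+})\le2^\lambda$.
Otherwise we use that $P_\sigma$ is a contraction on $L^2$. By \eqref{eq:W}, the contribution is at most
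$W(s)\|g\|_2+2^\lambda e^d\|\rho\|_1$.
\item \emph{Irregular iterations without a switch.} The contribution is at most
$\zeta_1(W(se^{c_-})+W(se^{c_+}))\|g\|_2\le3\zeta_1W(s)\|g\|_2$.
\item \emph{Switches.} The contribution is at most $\zeta_2J(2h_{\max}/h_0)^\lambda W(s)\|g\|_2$.
\end{itemize}
The masses $\|\rho\|_1$ sum to at most one. Hence $V_{t+1}\le(1+1/C)V_t+2^\lambda e^d$. Since $(1+1/C)^T\le e^d$,
it follows that $V_t\le(e^3M)^d$ for all $t\le T$ and large $d$.

\emph{Step 4: conclusion.} Let $Z'=(Z\cup(B\setminus Y))\cap\{f>\varepsilon d\}$. Then $\Lambda(Z')\le4e^{-Kd}$, and
$\f\ge(\Lambda\{\varphi\le\varepsilon\})^d$ on $Z'$. Let $A_t$ be the event that $m_t\in Z'$ and
$m_0,\dots,m_{t-1}\in Y$. By the Cauchy--Schwarz inequality, $W\ge1$ and \eqref{eq:K},
\[
 \E[\zeta^{(t)};A_t]\le V_t\Big(\int_{Z'}\frac1{\f}\Big)^{1/2}\le2e^{-3d}.
\]
Since $\zeta^{(t)}\ge\zeta^{(T)}$, \eqref{eq:discount} gives
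$\Pr(\bigcup_{t\le T}A_t)\le2(T+1)e^{-d}+o(1)=o(1)$.

Finally, suppose that $m_t\in Z$ and $f(m_t)>\varepsilon d$ for some $t\le T$. If all earlier parents lie in $Y$, then
$A_t$ occurs. Otherwise $A_{t'}$ occurs for the first $t'$ with $m_{t'}\notin Y$, because $f(m_{t'})\ge f(m_t)$.
\end{proof}

\end{document}
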